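# Every finite-dimensional homeomorphism of finite entropy has coordinates in which restoration entropy equals topological entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological entropy and restoration entropy are the critical data rates for non-robust and for robust state estimation. The second can be strictly larger than the first, and no smooth change of coordinates affects the gap. We prove that a continuous change of coordinates removes it, for every homeomorphism of finite entropy on a finite-dimensional compact metric space. Each such system is conjugate to the restriction of a bi-Lipschitz homeomorphism of some Euclidean space to a compact invariant set on which the two entropies are equal. This includes all diffeomorphisms of compact manifolds. If errors and disturbances are measured in the new coordinates, robust estimation is possible at every rate above the topological entropy. An example shows that invertibility cannot be dropped.

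## 1. Introduction

Suppose that the state of a dynamical system has to be estimated from data sent through a digital channel. By a result of Savkin [19], the topological entropy $h_{\rm top}$ is the critical rate for estimates of arbitrary accuracy. Matveev and Pogromsky [15,16] require in addition that the error stay proportional to the initial error. The critical rate for this robust objective is the restoration entropy $h_{\rm res}\ge h_{\rm top}$.

Kawan [10] showed that equality is exceptional among mixing $C^2$ Anosov diffeomorphisms, since it forces all invariant measures to have the same sum of positive Lyapunov exponents. He interpreted the gap as the price of robustness, and observed that $h_{\rm res}$ is preserved by $C^1$ conjugacies. Topological entropy, however, is preserved by all topological conjugacies. This raises the question of how much of the gap belongs to the dynamics, and how much to the coordinates in which the error is measured.

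Our main result says that, for invertible systems, all of it belongs to the coordinates. Let $T$ be a homeomorphism of a compact metric space $X$. A *Lipschitz model* of $T$ is a bi-Lipschitz homeomorphism $F$ of some $\mathbb R^N$, together with a compact invariant set $K$ on which $F$ is topologically conjugate to $T$. We prove that, if $\dim X$ and $h_{\rm top}(T)$ are finite, then
$$h_{\rm top}(T)=\min\{h_{\rm res}(F_{|K}) : (K,F)\text{ is a Lipschitz model of }T\}.$$
Both finiteness assumptions are necessary for a model to exist [9, Thm. 3.2.9]. We assume no hyperbolicity or expansiveness, and nothing about periodic points. The conjugacy is only continuous, and $N$ may be much larger than $\dim X$.

To our knowledge, the formula is new even for $C^\infty$ diffeomorphisms and with an infimum in place of the minimum. The closest earlier results adapt a metric to a special class of systems. Parry [17] conjugates transitive piecewise monotone interval maps to maps of constant slope, and Fathi [5] constructs hyperbolic metrics for expansive homeomorphisms. For linear toral maps and non-invertible expansive maps, Roth and Roth [18] find metrics in which the dimension times the logarithm of the Lipschitz constant is close to the entropy. The Riemannian metrics of Kawan, Matveev and Pogromsky [11] have a different purpose: they compute $h_{\rm res}$ and do not change it.

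The proof describes the state at each scale by two kinds of data. The first kind takes care of the connectedness of $X$ and grows only polynomially in time. The second kind is discrete and carries the entropy. Both are rebuilt infinitely often as the scale decreases. The main difficulty is that an old and a new description must coexist over many scales without their data rates adding up. We achieve this by making them monotone for the same order.

Several ingredients have a known origin. We use Krieger's markers, Frink's metrization lemma and Assouad's embedding theorem. The discrete description adapts enumerative coding [3] and the weights used in state splitting [1,17]. Slowly varying cutoff functions are familiar from the theory of Rokhlin dimension, see [8]. The separation of a part of small entropy is in the spirit of Lindenstrauss [14].

Section 2 collects the results that we quote. Section 3 recalls restoration entropy and its operational meaning. Section 4 contains the main theorem, its application to estimation and an example. Section 5 closes with some remarks.

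## 2. Tools from dynamical systems and topology

**Notation:** Logarithms have base $2$. A *relation* on $X$ is a symmetric subset $E$ of $X\times X$ containing the diagonal. We write $E\circ E$ for the composition and $TE=\{(Tx,Tx'):(x,x')\in E\}$. A set $A$ is *$E$-small* if $A\times A\subset E$. A set *splits into $m$ pieces* with some property if it is a union of at most $m$ such sets. Intervals of times are intervals in $\mathbb Z$.

### 2.1. Entropy

Let $T$ be a homeomorphism of a compact metric space $(X,d)$. A set is $(n,\varepsilon)$-separated if any two of its points satisfy $d(T^ix,T^ix')\ge\varepsilon$ for some $0\le i<n$. If $r(n,\varepsilon)$ is the largest cardinality of such a set, then $h_{\rm top}(T)=\sup_{\varepsilon>0}\limsup_n\frac1n\log r(n,\varepsilon)$. Hence, for all $\varepsilon,\eta>0$ there is $B$ with
$$r(n,\varepsilon)\le B\,2^{(h_{\rm top}(T)+\eta)n}\quad\text{for all }n. \tag{1}$$
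The same bound holds for $T^{-1}$.

### 2.2. Dimension

We use three facts about separable metric spaces [4, Ch. 1].

- A space of dimension at most $D$ has a countable base whose members have boundaries of dimension at most $D-1$.
- A countable union of closed sets of dimension at most $D$ has dimension at most $D$.
- If $Z\subset X$ is zero-dimensional and $O_1,\dots,O_m$ is an open cover of $X$, then $Z$ is covered by pairwise disjoint open sets $O_i'\subset O_i$.

### 2.3. Markers and periods

Let $Y$ be a two-sided subshift over a finite alphabet, with shift map $S$, and let $m\in\mathbb N$. *Krieger's marker lemma* [13, Lem. 10.1.8] provides a clopen set $Z\subset Y$ with the following properties. Call $t$ a *marker* of $y$ if $S^ty\in Z$. Distinct markers of $y$ are at least $m$ apart. If $(i-m,i+m)$ contains no marker, then the word $y_{[i-m,i+m]}$ has a period less than $m$.

By the *theorem of Fine and Wilf* [6], a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. Consequently, the occurrences of a given word of length $2w$ that start in a given interval of length $w$ form an arithmetic progression. Its difference is the least period of the word.

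### 2.4. Metrization and embedding

Let $O_0=X\times X\supset O_1\supset\cdots$ be relations with $O_{m+1}\circ O_{m+1}\circ O_{m+1}\subset O_m$. *Frink's metrization lemma* [12, Ch. 6, Lem. 12] gives a pseudometric $\rho$ with
$$O_m\subset\{\rho<2^{-m}\}\subset O_{m-1}\quad\text{for all }m\ge1. \tag{2}$$

A metric $\rho$ is *doubling* if each ball is covered by a bounded number of balls of half the radius. In that case, *Assouad's theorem* ([2], [7, Thm. 12.2]) gives a bi-Lipschitz embedding of $(X,\rho^{1/2})$ into a Euclidean space. The dimension and the distortion depend only on the doubling constant.

## 3. State estimation and restoration entropy

Let $F:\mathbb R^N\to\mathbb R^N$ be continuous and let $K$ be compact and invariant. Write $p(n,x,\varepsilon)$ for the least number of $\varepsilon$-balls covering $F^n(B_\varepsilon(x)\cap K)$. Following [10,16], put
$$p(n):=\limsup_{\varepsilon\downarrow0}\ \sup_x p(n,x,\varepsilon),\qquad h_{\rm res}(F_{|K}):=\lim_{n\to\infty}\frac1n\log p(n).$$
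For small $\varepsilon$, iterating these covers shows that the $F^n$-orbits of length $m$ in $K$ are traced within $\varepsilon$ by at most ${\rm const}\cdot p(n)^m$ sequences of centers. Therefore
$$p(n)\ge 2^{\,n\,h_{\rm top}(F_{|K})}. \tag{3}$$

In the estimation problem, a coder sees the state $x_t\in K$ and sends bits to an observer, which produces an estimate $\hat x_t$. Both know $\hat x_0$ and a bound $\delta\ge|x_0-\hat x_0|$. The system is *regularly observed* if $\sup_t|x_t-\hat x_t|\le\Gamma\delta$ for all small $\delta$, with a gain $\Gamma$ independent of $\delta$. The critical channel capacity for this objective is $h_{\rm res}(F_{|K})$, see [10,16].

The restriction to Euclidean coordinates is essential to our question. It ensures that a bounded gain corresponds to a bounded number of lost bits. With arbitrary metrics, very different scales could be made comparable by composing the metric with a sufficiently concave function.

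To obtain a Lipschitz model, it suffices to embed $X$ in a Euclidean space so that $T$ and $T^{-1}$ become Lipschitz. Indeed, let $f$ and $\tilde f$ be Lipschitz extensions of these two maps to the whole space. Then
$$F(u,v):=\bigl(v+f(u),\ u-\tilde f(v+f(u))\bigr) \tag{4}$$
is a composition of two Lipschitz shears and an exchange of coordinates. It is thus bi-Lipschitz, and $F(x,0)=(Tx,0)$ for $x\in X$.

## 4. Results

Throughout this section, $T$ is a homeomorphism of a nonempty compact metric space $(X,d)$, with $D:=\dim X<\infty$ and $h:=h_{\rm top}(T)<\infty$. **The letter $C$ denotes constants that depend only on $D$ and $h$.** Its value may change from line to line.

We prepare the main theorem by six lemmas. The first two allow us to work with $D+1$ symbolic descriptions of $X$ and to pass slowly between them.

**Lemma 1.** *There are zero-dimensional sets $X_0,\dots,X_D$ with $TX_k=X_k$ whose union is $X$.*

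*Proof.* We use induction on $D$, for homeomorphisms of separable metric spaces. Take a countable base with boundaries of dimension at most $D-1$. Let $X'$ be the union of the images of these boundaries under all $T^i$, $i\in\mathbb Z$. Then $X'$ is invariant and $\dim X'\le D-1$. Its complement has a base of relatively clopen sets. ∎

We fix such sets. Repeating one if necessary, we assume that none is empty.

A *$k$-labeling* is a locally constant map $a$ from an open set containing $X_k$ to a finite set. An equation $a(x)=a(x')$ always includes the assertion that both sides are defined. By Section 2.2, every finite open cover of $X$ is refined by the level sets of some $k$-labeling.

The *$a$-word* of $x$ on an interval $I$ is $(a(T^ix))_{i\in I}$, whenever this is defined. For finite $I$ it is again a $k$-labeling, because $X_k$ is invariant. The number of $a$-words of length $n$ is submultiplicative, and we write $h(a)$ for its exponential growth rate.

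**Lemma 2.**

*(a) Given open sets $O_k\supset X_k$ and $\tau>0$, there are continuous functions $\chi_0,\dots,\chi_D:X\to[0,1]$ with ${\rm supp}\,\chi_k\subset O_k$, $\max_k\chi_k\equiv1$ and $|\chi_k\circ T-\chi_k|\le\tau$.*

*(b) Let $t:X\to[0,t_*]$ be continuous with $|t\circ T-t|\le1/m$. For each $k$ there is an integer-valued $k$-labeling $q$ with $|q-t|<2$ and the following property. For $n\le m$, the points at which $t$ lies in a given interval of length one have at most $Cn^C$ different $q$-words on $[0,n)$. In particular, $h(q)\le\frac1m\log(C(t_*+1)m^C)$.*

We call the functions in (a) *gates*, and we call them *slow* when $\tau$ is small. We call $q$ a *$k$-rounding* of $t$.

*Proof.* (a) Let $m\ge1/\tau$. The open sets $\bigcap_{|i|\le m}T^iO_k$ contain $X_k$, so they cover $X$. Choose continuous functions $\phi_k:X\to[0,1]$ supported in them, with $\max_k\phi_k\equiv1$. Put $\chi_k:=\max_{|i|\le m}(\phi_k\circ T^i-|i|/m)$.

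(b) Choose an integer-valued $k$-labeling $q_0$ with $|q_0-t|<1$, and put $q:=\max_{0\le i<m}q_0\circ T^i$. Then $|q-t|<2$. For $0\le i<m$,
$$q(T^ix)=\max\Bigl\{\max_{i\le l<m}q_0(T^lx),\ \max_{m-1\le l<m+i}q_0(T^lx)\Bigr\}.$$
This is the maximum of a nonincreasing and a nondecreasing sequence in $i$, so it is first nonincreasing and then nondecreasing. Its values differ from $t(x)$ by less than $3$. Hence it changes value at most ten times, which gives the count. ∎

The next lemma resolves a subshift of small entropy in steps of bounded size. The bounds do not depend on the alphabet.

**Lemma 3.** *Let $j\in\mathbb N$ and let $Y$ be a subshift of entropy less than $1/(8j)$. There are finite clopen partitions of $Y$ into "$\ell$-classes", $\ell\ge0$, trivial for $\ell=0$ and each refining the previous one, with the following properties.*

*(a) The $(\ell+1)$-class of $y$ determines the $\ell$-classes of $S^{\pm1}y$.*

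*(b) For some $\ell_0$, the $\ell_0$-class of $y$ determines $y_0$.*

*(c) Each $\ell$-class contains at most $C$ classes of level $\ell+1$. For $1\le n\le j$, it splits into $Cn^C$ pieces on each of which the $\ell$-classes of $y,Sy,\dots,S^ny$ are constant.*

*Proof.* Choose $m\ge j$ so large that the words of $Y$ of length at most $6m+1$ can be numbered with $\lfloor m/j\rfloor$ bits. Apply the marker lemma, and call a time $i$ *free* if $(i-m,i+m)$ contains no marker. We attach a word $\omega_i$ to each time.

- If $i$ is not free, let $\omega_i:=y_{[t-3m,t+3m]}$, where $t$ is the least marker in $(i-m,i+m)$.
- If $i$ is free, let $\omega_i$ be the lexicographically least cyclic shift of $y_{[i,i+p)}$, where $p<m$ is the least period of $y_{[i-m,i+m]}$.

Call $i$ a *change* if $\omega_i\ne\omega_{i-1}$. By the theorem of Fine and Wilf, consecutive free times carry the same word. So changes occur only at times $t-m+1$ and $t+m$ with $t$ a marker. An interval of length $m$ therefore contains at most two changes.

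Let $\alpha_i$ consist of three bits. They record whether $i$ is a marker, whether $i$ is a change, and whether $i$ is free with $y_{[i,i+p)}=\omega_i$. In an interval of length $n\le m$, the free times form an interval, and the third bit equals one along an arithmetic progression. Hence $\alpha$ has at most $Cn^C$ words of length $n\le m$.

Define the $\ell$-class of $y$ by the following data:
$$\alpha_i\ \text{ for }|i|<\ell,\qquad\text{the $\nu$-th bit of }\omega_i\ \text{ for }|i|<\ell-\nu j\quad(1\le\nu\le m/j).$$
Property (a) is clear.

For (b), take $\ell_0=4m+1$, so that $\alpha$ and $\omega$ are known on $[-3m,3m]$. If this interval contains a marker $t$, then $\omega_t$ gives $y_0$. Otherwise all times in $[-m,0]$ are free, and $\omega_0$ together with the third bit gives $y_0$.

To pass from $\ell$ to $\ell+1$, we need $\alpha_{\pm\ell}$ and at most one new bit of $\omega_0$. Every other required bit equals its known neighbor, unless there is a change at $\ell-\nu j$ or at $1-(\ell-\nu j)$. These times are distinct and lie in two intervals of length $m$, so at most four further bits are needed.

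For the last assertion, let $\ell\ge1$. We need $\alpha$ on $[\ell,\ell+n)$ and, for each $\nu$ with $\nu j<\ell$, the $\nu$-th bit on $[\ell-\nu j,\ell-\nu j+n)$. The latter intervals are disjoint and lie in $[\ell-m,\ell)$. They contribute at most two unknown bits. ∎

We say that a relation *resolves* a family $\mathcal G$ of real functions if, for all related $x,x'$ and all $g\in\mathcal G$, the number $g(x)-g(x')$ is within $1/10$ of an integer. The next lemma produces functions that almost separate points and can nevertheless be resolved with very little entropy.

**Lemma 4.** *Let $\varepsilon,\delta>0$ and $j\in\mathbb N$. There are a finite family $\mathcal G$ of continuous functions $X\to[0,1]$ and $k$-labelings $y_k$ with $h(y_k)<\delta$, $0\le k\le D$, such that:*

*(a) If $|g(x)-g(x')|<1$ for all $g\in\mathcal G$, then $d(x,x')<\varepsilon$.*

*(b) If $y_k(x)=y_k(x')$, then $g(x)-g(x')$ is within $1/10$ of an integer for all $g\in\mathcal G$.*

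*(c) For each $g\in\mathcal G$ and $1\le n\le j$, the space $X$ splits into $Cn^C$ pieces on which each of $g,g\circ T,\dots,g\circ T^n$ oscillates by at most $1/2$.*

*Proof.* For $0\le l\le D$, take an $l$-labeling with level sets of diameter less than $\varepsilon$. Let $w>j$. Number its words of length $2w$ by integers in $[1,\nu_*]$, and let $\iota_l(x)$ be the number of the word of $x$ on $[0,2w)$. Take slow gates $\chi_l$ supported in the domains of the $\iota_l$, and put $t_l:=(\nu_*+1)\chi_l$. The family $\mathcal G$ consists of the continuous functions
$$g_{l,\nu}(x):=\begin{cases}\min\{1,\max\{0,t_l(x)-\nu\}\}&\text{if }\iota_l(x)=\nu,\\0&\text{otherwise,}\end{cases}\qquad 1\le\nu\le\nu_*.$$

Given $x$, choose $l$ with $\chi_l(x)=1$ and put $\nu=\iota_l(x)$. Then $g_{l,\nu}(x)=1$, while $g_{l,\nu}(x')>0$ implies $d(x,x')<\varepsilon$. This proves (a).

The times $i\in[0,w)$ with $\iota_l(T^ix)=\nu$ form an arithmetic progression. To obtain (c), fix its intersection with $[0,n]$ and fix the number $\min\{1,\max\{0,t_l(x)-\nu\}\}$ up to $1/4$. This suffices if the gates are slow enough.

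Let $q_{k,l}$ be a $k$-rounding of $40t_l$. For each $l$, let $y_k(x)$ record $q_{k,l}(x)$. Let it also record $\iota_l(x)$ if $q_{k,l}(x)\ge2$ and $|\iota_l(x)-q_{k,l}(x)/40|\le2$. The first of these conditions implies $\chi_l(x)>0$, so $y_k$ is a $k$-labeling.

Suppose that $y_k(x)=y_k(x')$, and let $q$ be the common value of $q_{k,l}$. Then $|t_l(x)-t_l(x')|<1/10$. If $q<2$ or $|\nu-q/40|>2$, then $g_{l,\nu}$ has values in $\{0,1\}$ at both points. Otherwise $\iota_l(x)=\nu$ holds exactly when $\iota_l(x')=\nu$. This proves (b).

Finally, fix the $q_{k,l}$-words of an orbit segment. For slow gates, at most five values of $\iota_l$ can be recorded in a block of $w$ consecutive times, and each of them occurs along an arithmetic progression. Hence
$$h(y_k)\le\sum_l h(q_{k,l})+C\,\frac{\log w}{w}.$$
Choose first $w$ large, which fixes $\nu_*$, and then the gates slow. By Lemma 2(b), the right-hand side becomes less than $\delta$. ∎

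Once a family is resolved, the remaining information consists of integers. We now encode these integers at the rate $h$.

Let $\mathcal G$ be a finite ordered family of continuous functions. A *reference chain* of length $\kappa$ for $\mathcal G$ is a sequence of relations $Q_0\supset\dots\supset Q_\kappa$ such that $Q_0$ resolves $\mathcal G$ and
$$Q_{u+1}\circ Q_{u+1}\subset Q_u,\qquad T^{\pm1}Q_{u+1}\subset Q_u.$$
If $(T^ix,T^ix')\in Q_0$, let $\Delta_i(x,x')\in\mathbb Z^{\mathcal G}$ be the integer vector nearest to $(g(T^ix')-g(T^ix))_{g\in\mathcal G}$. Then $\Delta_i(x,x'')=\Delta_i(x,x')+\Delta_i(x',x'')$ whenever all three are defined. We order vectors, and words of vectors, lexicographically. This order is invariant under translations. Put
$$V_R:=\{(x,x'):(T^ix,T^ix')\in Q_\kappa\text{ for }|i|\le R+\kappa\}.$$

**Lemma 5.** *Assume $h>0$. For every $\mathcal G$ and $j\in\mathbb N$ there is $\kappa\ge j$ with the following property. For any reference chain of length $\kappa$, there are relations $M_R$, $R\ge\kappa$, such that the following holds for every $V_R$-small set $A$ and all $x,x',x''\in A$.*

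*(a) If $(x,x')\in M_R$, then $\Delta_i(x,x')=0$ for $|i|\le R$. If $\Delta_i(x,x')=0$ for $|i|\le R+\kappa$, then $(x,x')\in M_R$.*

*(b) If $(x,x')\in M_{R+1}$, then $(T^ix,T^ix')\in M_R$ for $|i|\le1$. If $(x,x')$ and $(x',x'')$ lie in $M_{R+\lceil3/h\rceil}$, then $(x,x'')\in M_R$.*

*(c) If $A$ is $M_R$-small, it splits into $C$ pieces that are $M_{R+1}$-small.*

*(d) If $A$ is $M_R$-small, there is $\Phi:A\to[0,1]$ such that $\Phi(x)\le\Phi(x')$ whenever $(\Delta_1,\dots,\Delta_{R+\kappa})(x,x')\ge0$, and such that for $1\le n\le j$,*
$$|\Phi(x)-\Phi(x')|\le2^{-hn}/C\quad\Longrightarrow\quad(T^nx,T^nx')\in M_R.$$

We call $(M_R)$ a *code* with *horizon* $j$, and $R$ its *depth*. It will be important that $\kappa$ does not depend on the chain.

*Proof.* Put $\eta:=1/j$, $\lambda:=h+3\eta$ and $\theta:=2^{-\lambda-1}$. Integers $J$ and $U$ will be chosen shortly, and $\kappa:=J+U+j+2$. For $o\in X$, $0\le u\le U$ and $1\le n\le J$, let
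$$L_{u,n}(o):=\{(\Delta_1,\dots,\Delta_n)(o,z):\ (o,z)\in Q_{J+u},\ \Delta_i(o,z)=0\text{ for }-u<i\le0\}.$$
If $z,z'$ give different words, then $|g(T^iz)-g(T^iz')|\ge4/5$ for some $g$ and some $1\le i\le n$. By uniform continuity and (1), we have $\#L_{u,n}(o)\le B2^{(h+\eta)n}$, where $B$ depends only on $T$, $\mathcal G$ and $j$. Write $\Lambda:=B2^{(h+\eta)J}$. Choose first $J$ and then $U$ so that
$$\tau:=\frac{2^{-\lambda J}\Lambda}{1-2^{-\eta}}\le\frac{\theta}{2j\,2^{(\lambda+2\eta)j}},\qquad 2^\eta+2^{-\eta U}\Lambda\le2^{2\eta}.$$

Call $o,x$ *partners* if $(o,x)\in Q_\kappa$ and $\Delta_i(o,x)=0$ for $-U\le i\le0$. In this case $(\Delta_1,\dots,\Delta_n)(o,x)$ belongs to $L_{u,n}(o)$. Let $r^o_{u,n}(x)$ be its rank in this ordered set. Define
$$\Phi_o(x):=\sum_{u=0}^U\sum_{n=1}^J2^{\eta(u-U)-\lambda n}\,r^o_{u,n}(x),\qquad\gamma_o(x,x'):=|\Phi_o(x)-\Phi_o(x')|,$$
and $\gamma(x,x'):=\gamma_x(x,x')$.

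For two partners $x,x'$ of $o$, all nonzero rank differences have the same sign. So $\gamma_o(x,x')$ is the weighted sum of the numbers
$$N^o_{u,n}(x,x'):=|r^o_{u,n}(x)-r^o_{u,n}(x')|.$$
Such a number is zero if the two words of length $n$ agree, and lies in $[1,\Lambda]$ otherwise. The term with $u=U$ and $n=1$ shows that
$$\gamma(x,x')\le\theta\quad\Longrightarrow\quad\Delta_1(x,x')=0. \tag{5}$$

*Change of the base point.* If $o,o',x,x'$ are pairwise partners, then
$$\gamma_{o'}(x,x')\le2^{2\eta}\gamma_o(x,x'). \tag{6}$$
Indeed, a point $z$ allowed in $L_{u+1,n}(o')$ is allowed in $L_{u,n}(o)$, and its word is translated by a word independent of $z$. Hence $N^{o'}_{u+1,n}\le N^o_{u,n}$. Moreover $N^{o'}_{0,n}\le\Lambda N^o_{U,n}$. Summation gives the factor $2^\eta+2^{-\eta U}\Lambda$.

*One step of the dynamics.* If $x,x'$ are partners and $Tx,Tx'$ are partners, then
$$2^{\lambda-2\eta}\gamma(x,x')\le\gamma(Tx,Tx')\le2^{\lambda+2\eta}\gamma(x,x')+\tau. \tag{7}$$
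To see this, write $N_{u,n}=N^x_{u,n}(x,x')$ and $N'_{u,n}=N^{Tx}_{u,n}(Tx,Tx')$. Since $\Delta_1(x,x')=0$, we have $N_{u,1}=0$, and every word between those of $x$ and $x'$ starts with $0$. The maps $z\mapsto T^{\pm1}z$ delete or insert this letter, at the cost of one level of the chain. For $u<U$ and $n<J$ we get
$$N_{u+1,n+1}\le N'_{u,n},\qquad N'_{u+1,n}\le N_{u,n+1}.$$
We also have $N_{0,n+1}\le\Lambda N'_{U,n}$ and $N'_{0,n}\le\Lambda N_{U,n+1}$. The terms $N'_{u,J}$ contribute at most $\tau$. Summation gives (7).

*The code.* Define $\gamma^-$ in the same way for $T^{-1}$. Let $M_R$ consist of the pairs such that $(T^ix,T^ix')\in Q_\kappa$ and $\Delta_i(x,x')=0$ for $|i|\le R$, and
$$\gamma(T^Rx,T^Rx')\le\theta,\qquad\gamma^-(T^{-R}x,T^{-R}x')\le\theta,$$
together with the same inequalities for $(x',x)$. Property (a) is immediate.

By (7), moving one step inward from either end of the interval multiplies $\gamma$ or $\gamma^-$ by at most $2^{-h}$. This gives the first part of (b). In the second part, the values for $(x',x)$ and $(x',x'')$ at the times $\pm R$ are at most $\theta/8$. The triangle inequality at the base point $T^{\pm R}x'$ and (6) give the claim, since $2^{2\eta}\le4$.

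For (d), fix $o\in A$. The function $x\mapsto\Phi_{T^Ro}(T^Rx)$ has the required monotonicity and oscillates by at most $2\theta\le1$ on $A$. Let $\Phi$ be a translate of it with values in $[0,1]$. Suppose that
$$|\Phi(x)-\Phi(x')|\le\tfrac18\,\theta\,2^{-(\lambda+2\eta)n}.$$
For $n\le j$, the right-hand side is at least $2^{-hn-h-12}$. By (6), $\gamma(T^Rx,T^Rx')\le\frac12\theta2^{-(\lambda+2\eta)n}$. Using (5), (7) and the choice of $\tau$, we obtain inductively
$$\Delta_{R+i}(x,x')=0,\qquad\gamma(T^{R+i}x,T^{R+i}x')\le\theta\qquad(0\le i\le n).$$
The condition on $\gamma^-$ at time $n-R$ follows by moving inward from $-R$. The same holds with $x,x'$ exchanged, so $(T^nx,T^nx')\in M_R$.

Applying this argument with $n=1$ to both $T$ and $T^{-1}$ proves (c). ∎

We can now build the scales of the new metric.

**Lemma 6.** *There are relations $X\times X=E_0\supset E_1\supset\cdots$, which are neighborhoods of the diagonal and intersect in the diagonal, with the following properties.*

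*(E1) $E_{s+C}\circ E_{s+C}\subset E_s$ and $T^{\pm1}E_{s+C}\subset E_s$.*

*(E2) Every $E_s$-small set splits into $C$ pieces that are $E_{s+1}$-small.*

*(E3) For each $n\ge1$ and all sufficiently large $s$, every $E_s$-small set splits into $Cn^C2^{hn}$ pieces whose images under $T^n$ are $E_s$-small.*

*Proof.* We proceed in stages $j=1,2,\dots$. Stage $j$ defines $E_s$ for $s_j\le s\le s_{j+1}$, and establishes (E3) there for $n\le j$.

**Step 1: The induction hypothesis.** At the beginning of stage $j$ we have a relation $P$, and $k$-labelings $c_k,q_k$ with a common domain for each $k$, such that:

- (I1) $c_k(x)=c_k(x')$ implies $(x,x')\in P$.
- (I2) For $1\le n\le j$, the points of a $P$-small set have at most $C_0n^{C_0}$ different $c_k$-words on $[-1,n+1]$. Here $C_0$ depends only on $D$ and is fixed in Step 6.
- (I3) $h(q_k)<1/(32j)$. Moreover, for some $\varepsilon>0$, the conditions $q_k(x)=q_k(x')$ and $d(x,x')<\varepsilon$ imply $c_k(x)=c_k(x')$.
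- (I4) If $h=0$, then $E_{s_j}=P$. If $h>0$, then $E_{s_j}=P\cap M_{R_0}$, where $M$ is a code with horizon $j$ for a family $\mathcal G$ satisfying Lemma 4(c), and $P\subset V_{R_0}$.

We start with $s_1=0$, $P=X\times X$, constant labelings, the empty family, the chain $Q_u=X\times X$ and $R_0=\kappa$.

**Step 2: New labelings.** Decrease $\varepsilon$ so that $\varepsilon\le1/j$. If $h>0$, require also that each function in $\mathcal G$ varies by less than $1/2$ over distances less than $\varepsilon$. Lemma 4, with parameters $\varepsilon$, $1/(32j)$ and $j+1$, gives a family $\mathcal G'$ and labelings $y_k$.

If $h>0$, put $z_k:=(q_k,y_k)$.

If $h=0$, choose a point in each level set of $y_k$, and write $x^*$ for the point chosen in the level set of $x$. Let $a_k(x)$ be the integer vector nearest to $(g(x)-g(x^*))_{g\in\mathcal G'}$, and put $z_k:=(q_k,y_k,c_k,a_k)$. By Lemma 4(a), points with the same label $z_k$ are at distance less than $\varepsilon$. Sufficiently close points with the same label $(q_k,y_k)$ have the same label $z_k$. So points with the same $(q_k,y_k)$-word and different $z_k$-words on $[0,n)$ are $(n,\varepsilon')$-separated for a fixed $\varepsilon'>0$.

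In both cases it follows that $h(z_k)\le h(q_k)+h(y_k)<1/(16j)$. Let $Y_k$ be the closure of the set of bi-infinite $z_k$-words of points of $X_k$. Apply Lemma 3 to $Y_k$ with parameter $j+1$, and take $\ell_0\ge1$ common to all $k$. Since an $\ell$-class depends on finitely many coordinates, it defines a $k$-labeling $x\mapsto[x]_{k,\ell}$.

**Step 3: The relations of polynomial cost.** Step 4 will determine an integer $b$, *independently of the gates that we now choose*. Given $b$, take gates $\chi_k$ supported on points whose $c_k$- and $z_k$-words are defined on a long interval around $0$, with the $z_k$-word occurring in $Y_k$. Take this interval so long that Lemma 3 applies to these points at all levels up to $b+3$ and all times $|i|\le j+3$, and so that it contains $[-b-j-3,b+j+3]$. We take the gates very slow in terms of $b$ and $j$.

For $0\le r\le b$, let $G_r$ consist of the pairs $(x,x')$ such that, for all $k$,
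$$|\chi_k(x)-\chi_k(x')|\le2^{-r},$$
$$[x]_{k,\ell}=[x']_{k,\ell}\quad\text{whenever }\ell\ge1\text{ and }2^{\ell-r}\le\max\{\chi_k(x),\chi_k(x')\}.$$
We say that these levels $\ell$ are *required*. If some level is required, then $\chi_k$ is positive at both points, so the labels are defined. Define $H_r$ in the same way, with the $c_k$-word on $(-\ell,\ell)$ in place of $[\,\cdot\,]_{k,\ell}$. The relations $H_r$ keep track of the previous stage, while the $G_r$ build its replacement.

Both sequences decrease and consist of neighborhoods of the diagonal. Moreover,
$$G_{r+1}\circ G_{r+1}\subset G_r,\qquad T^{\pm1}G_{r+2}\subset G_r,\qquad\text{and likewise for }H. \tag{8}$$
For the first inclusion, if $\chi_k\ge2^{\ell-r}$ at an end point, then $\chi_k\ge2^{\ell-r-1}$ at the middle point. So level $\ell$ is required for both pairs. For the second, $\chi_k(T^{\pm1}x)\ge2^{\ell-r}$ implies $\chi_k(x)\ge2^{(\ell+1)-(r+2)}$, and Lemma 3(a) applies.

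Using an index $k$ with $\chi_k(x)=1$, we also get
$$G_{\ell_0}\text{ resolves }\mathcal G',\qquad T^iH_r\subset P\ \text{ for }|i|<r. \tag{9}$$

*Claim.* A $G_r$-small set splits into $C$ pieces that are $G_{r+1}$-small. For $1\le n\le j$, it also splits into $Cn^C$ pieces whose images under $T^n$ are $G_r$-small. The same holds for the sequence $P\cap H_r$.

To prove this, first split the set into $C$ pieces on which every gate oscillates by at most $2^{-r-2}$. This settles the conditions on the gates. Fix a piece $A$ and an index $k$. Let $\ell$ be the largest level required at some point of $A$, with $\ell=0$ if there is none. The label of level $\ell$ is constant on $A$.

The levels required on $A$ at index $r+1$, or on $T^nA$ at index $r$, are at most $\ell+1$. If there are any, then $\chi_k>0$ on all of $A$. For $G$, the counts now follow from Lemma 3(c).

For $H$, it suffices to count $c_k$-words on $[-\ell,\ell+n]$. If $\ell=0$, apply (I2) to $A$. If $\ell\ge1$, apply it to the sets $T^{\pm(\ell-1)}A$, which are $P$-small by (I1). The images of the pieces are $P$-small because $H_1\subset P$. (For $r=0$, first pass to $r=1$.) This proves the claim.

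**Step 4: The schedule.** Put $c:=3$ if $h=0$, and $c:=\max\{3,\lceil3/h\rceil\}$ otherwise. We define $E_{s_j+r}$ in finitely many *runs* of consecutive values of $r$. Each run has length at least $c$, and consecutive runs share an end point.

If $h=0$, there is one run, given by $E_{s_j+r}:=P\cap H_r\cap G_{10r}$. For $r\ge\ell_0$ we have $G_{10r}\subset H_r\subset P$, by Lemma 3(a),(b) and because $z_k$ includes $c_k$. We stop at $r=\ell_0+c$ and put $b:=10r$.

Now let $h>0$. Order the disjoint union of $\mathcal G$ and $\mathcal G'$. Pass from $\mathcal G$ to $\mathcal G'$ by first adding the members of $\mathcal G'$ one at a time, and then deleting those of $\mathcal G$ one at a time. The first family in this list has the code from (I4). For the intermediate families, take codes with horizon $j+1$ and reference chain
$$Q_u=G_{\ell_0+2u}\cap H_{1+2u}.$$
For the last family $\mathcal G'$, take horizon $j+1$ and the chain $Q_u=G_{\ell_0+2u}$. These are reference chains by (8), (9) and (I4). Let $\kappa$ now denote the largest of all the chain lengths, including the old one. By Lemma 5, it is independent of the gates.

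Each $E_{s_j+r}$ will be the intersection of a *base* $P\cap G_{10r}\cap H_{r'}$ with some further factors. Except in the last run, $r'=10r$. All depths will be at most $R_0+3r$.

*The first run.* The only further factor is the old code at depth $R_0+r$. We continue until $r\ge c$ and
$$4r\ge\ell_0+2R_0+6\kappa.$$
By (I4) and (9), the base lies in the relation $V_{R_0+r}$ of the old code for as long as that code is used. By (8), from the end of this run on, the base lies in the relations $V_{R_0+3r+\kappa}$ of all the new codes that are in use. Thus Lemma 5 always applies to sets that are small for the base.

*The handovers.* Suppose that the only further factor is a code $M$ at depth $R$. Let $M'$ be the next code in the list, and let $g$ be the function by which the two families differ. Put
$$W_\ell:=\{(x,x'):|g(T^ix)-g(T^ix')|\le1/2\text{ for }|i|<\ell\}$$
and $e:=R+\kappa+c$. In the next run, indexed by $t=0,\dots,13e$, the further factors are
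$$M_{R+t}\cap W_{2t}\cap M'_{3t-12e}, \tag{10}$$
where the last factor is omitted for $t<5e$.

The base resolves $g$ at all times $|i|<2t$. So on the base, $W_{2t}$ says that the $g$-coordinate of $\Delta_i$ vanishes at these times. By Lemma 5(a), the following statements hold on the base.

1. At $t=5e$, the last factor in (10) follows from the other two.
2. For $5e\le t\le7e$, the number $2t$ exceeds both depths by more than $\kappa$.
3. For $t\ge7e$, the first factor follows from the other two.
4. For $t\ge12e$, the middle factor follows from the last one.

If $g$ is being deleted, statement 4 uses Lemma 4(a) and the choice of $\varepsilon$, since the remaining family contains $\mathcal G'$. At $t=13e$ only the code $M'$ is left, and the next handover can begin.

*The last run.* Now the only further factor is the code $M'$ of $\mathcal G'$, whose chain does not involve $H$. At each step we increase its depth $R$ by $3$, and $r'$ by only $1$. After finitely many steps, and at least $c$ of them, we have $R\ge r'$ and $10r\ge r'+\ell_0$. At that point
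$$G_{10r}\cap M'_R\subset H_{r'}\subset P.$$
Indeed, suppose that $H_{r'}$ requires level $\ell$ for the index $k$. Then $\ell\le r'$, and $G_{10r}$ requires level $\ell+\ell_0$. So the two $q_k$-words agree on $[-\ell,\ell]$. On this interval, $M'_R$ and Lemma 4(a) give $d(T^ix,T^ix')<\varepsilon$. By (I3), the $c_k$-words agree too.

We stop here and put $b:=10r$. Then $E_{s_{j+1}}=G_b\cap M'_R$. As promised, $b$ depends only on $\ell_0$, $R_0$, $\kappa$, $c$ and the number of handovers.

**Step 5: Verification of (E1)–(E3).** The relations $E_s$ decrease. They are neighborhoods of the diagonal by Lemma 5(a) and continuity. Pairs in $E_{s_{j+1}}$ have distance less than $1/j$, so the intersection of all $E_s$ is the diagonal.

If $s$ and $s+c$ belong to the same run, then (E1) holds with the constant $c$, factor by factor. This follows from (8), (9), Lemma 5(b) and the description of $W_{2t}$ in terms of $\Delta_i$. Since all runs have length at least $c$, (E1) holds everywhere with the constant $2c$.

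At each step, every index increases by at most $10$. So (E2) follows from the Claim, Lemma 4(c) and Lemma 5(c), where we refine the base first. By statement 1, the appearance of a new code requires no splitting.

For (E3), let $n\le j$ and let $A$ be $E_s$-small. The base and the factor $W_{2t}$ cost $Cn^C$ pieces, by the Claim and Lemma 4(c). A single code costs $C2^{hn}$ pieces, by Lemma 5(d). In view of statement 3, it remains to treat a handover with $5e\le t\le7e$.

Let $\Phi$ and $\Phi'$ be the functions on $A$ that Lemma 5(d) gives for the two codes. Up to time $2t-1$, the vectors $\Delta_i$ of the two families differ only by a coordinate that vanishes on $A\times A$. They therefore define the same lexicographic order. By statement 2, both $\Phi$ and $\Phi'$ are monotone for this order. Hence, for all $x,x'\in A$,
$$|\Phi(x)-\Phi(x')|+|\Phi'(x)-\Phi'(x')|=|(\Phi+\Phi')(x)-(\Phi+\Phi')(x')|.$$
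Cutting the range of the single function $\Phi+\Phi'$ into $C2^{hn}$ intervals thus serves both codes at once. This proves (E3).

**Step 6: Return to the induction hypothesis.** Put $P':=G_b$. Then (I4) holds for $j+1$ by Step 4.

Let $q'_{k,l}$ be a $k$-rounding of $t_l:=2^{b+3}\chi_l$, and put $q'_k:=(q'_{k,l})_{0\le l\le D}$. Let $c'_k(x)$ record $q'_k(x)$, together with $[x]_{l,\ell}$ for all $l$ and all $\ell\ge1$ such that
$$2^{\ell+3}\le q'_{k,l}(x)+2.$$
This inequality forces $\ell\le b$ and $t_l(x)>12$, so $c'_k$ is a $k$-labeling.

If $q'_k(x)=q'_k(x')$, then all gates differ by less than $2^{-b}$ at these points. Moreover, every level required by $G_b$ is recorded. This gives (I1).

The entropy bound in (I3) follows from Lemma 2(b) if the gates are slow enough. The second part of (I3) holds because the finitely many labelings $[\,\cdot\,]_{l,\ell}$ are locally constant on the compact sets ${\rm supp}\,\chi_l$.

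For (I2), let $A$ be $G_b$-small and $1\le n\le j+1$. Each $t_l$ oscillates by at most $8$ on $A$, and by slowness it changes by at most $1$ in $j+3$ time steps. By Lemma 2(b), there are at most $Cn^C$ different $q'_k$-words on $[-1,n+1]$.

Fix $l$, and let $\ell$ be the largest level recorded at any $T^ix$ with $x\in A$ and $-1\le i\le n+1$, if there is one. For such an $x$ we have
$$t_l(x)>2^{\ell+3}-5\ge\max\{2^{\ell+2},11\}.$$
Hence $\chi_l>0$ on $A$, and $[\,\cdot\,]_{l,\ell-1}$ is constant on $A$. By Lemma 3(a),(c), the labels of level $\ell$ at the times in $[-1,n+1]$ take at most $Cn^C$ values.

These counts use only Lemmas 2 and 3, and not the previous instance of (I2). They determine $C_0$ in terms of $D$, so the constants do not grow with $j$. The induction is complete. ∎

The main result now follows.

**Theorem 1.** *Let $T$ be a homeomorphism of a compact metric space $X$ with $D=\dim X<\infty$ and $h=h_{\rm top}(T)<\infty$. Then $T$ has a Lipschitz model $(K,F)$ in some $\mathbb R^N$ such that*
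$$2^{hn}\le p(n)\le Cn^C2^{hn}\quad\text{for all }n\ge1.$$
*In particular, $h_{\rm res}(F_{|K})=h_{\rm top}(T)$, and this is the minimum of the restoration entropy over all Lipschitz models of $T$. The numbers $N$ and $C$ and the Lipschitz constants of $F^{\pm1}$ are bounded in terms of $D$ and $h$.*

*Proof.* Let $c_1$ be the constant in (E1), and put $O_m:=E_{2c_1m}$. The metrization lemma gives a pseudometric $\rho$ satisfying (2). It is continuous and separates points, so it is a metric inducing the topology of the compact space $X$. By (E1), the maps $T^{\pm1}$ are Lipschitz for $\rho$ with an absolute constant. By (E2), $\rho$ is doubling with constant $C$.

Assouad's theorem gives an embedding $\varphi$ into a Euclidean space of dimension at most $C$, with
$$C^{-1}\rho(x,x')^{1/2}\le|\varphi(x)-\varphi(x')|\le\rho(x,x')^{1/2}.$$
In these coordinates $T^{\pm1}$ are Lipschitz, and (4) gives a model $(K,F)$.

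Fix $n$. For small $\varepsilon$, choose $m$ with $2^{-m}\le\varepsilon^2<2^{-m+1}$. The intersection of $K$ with an $\varepsilon$-ball is $O_{m-C}$-small. By (E2), it splits into $C$ pieces that are $O_m$-small. By (E3), its image under $F^n$ is covered by $Cn^C2^{hn}$ sets that are $O_m$-small, and each of these lies in an $\varepsilon$-ball. This proves the upper bound.

The lower bound is (3), which holds in every model. ∎

The theorem does not conflict with the rigidity found in [10], which concerns the given smooth coordinates. For the perturbed cat map studied there, the conjugacy with the linear map already provides coordinates in which the two entropies agree. Theorem 1 provides such coordinates when no linear model or structural stability is available.

In the new coordinates, regular observation is possible at every rate above the topological entropy, even under persistent disturbances.

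**Corollary 1.** *Let $(K,F)$ be the model of Theorem 1 and let $\beta>h_{\rm top}(T)$. There are $\delta_*>0$ and a gain $\Gamma$, the latter depending only on $D$, $h$ and $\beta$, with the following property. For each $0<\delta<\delta_*$, there are a coder and an observer, using at most $\beta$ bits per unit time on average, such that*
$$\sup_{t\ge0}|x_t-\hat x_t|\le\Gamma\delta$$
*for every sequence $(x_t)$ in $K$ with $|x_0-\hat x_0|\le\delta$ and $|x_{t+1}-F(x_t)|\le\delta$ for all $t$.*

*Proof.* An $\varepsilon$-ball in $\mathbb R^N$ is covered by $C$ balls of radius $\varepsilon/2$. By Theorem 1, we can therefore choose $n$, depending only on $D$, $h$ and $\beta$, so that for all small $\varepsilon$ each set $F^n(B_\varepsilon(x)\cap K)$ is covered by $2^{\lfloor\beta n\rfloor}$ balls of radius $\varepsilon/2$. Let $L\ge1$ be a Lipschitz constant of $F$, and put $\varepsilon:=2nL^n\delta$.

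Suppose that $|x_0-\hat x_0|<\varepsilon$. During the next $n$ steps, the coder sends the index of a ball containing $F^n(x_0)$. The observer uses $F^t(\hat x_0)$ as its estimate for $t<n$, and the center of that ball at time $n$.

For $t\le n$ we have $|x_t-F^t(x_0)|\le\varepsilon/2$. So the error is at most $(L^n+1)\varepsilon$ throughout the block, and it is less than $\varepsilon$ at time $n$. The procedure can be repeated, and $\Gamma=2nL^n(L^n+1)$ works. ∎

The following example shows that Theorem 1 fails for general continuous maps.

**Example 1.** Let $\Sigma$ be a Cantor set and $\pi:\Sigma\to\Sigma\times[0,1]$ a continuous surjection. Let $X$ be the one-point compactification of disjoint copies $Z_1,Z_2,\dots$ of $\Sigma\times[0,1]$. Let $T$ fix the point at infinity and send $(\sigma,t)\in Z_i$ to $\pi(\sigma)\in Z_{i+1}$. Then $\dim X=1$. The nonwandering set is one point, so $h_{\rm top}(T)=0$.

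Suppose that $X$ is embedded in $\mathbb R^N$ so that $T$ has a Lipschitz constant $L\ge1$. By compactness, all arcs $\{\sigma\}\times[0,1]$ in $Z_i$ have diameter at least some $\delta_i>0$. Each of them therefore contains at least $\delta_i/\varepsilon$ points at mutual distance at least $\varepsilon$.

Start with such points on one arc in $Z_n$. The preimage of each point contains an arc in $Z_{n-1}$, on which we choose such points again, and so on. We obtain at least $\delta_1\cdots\delta_n\,\varepsilon^{-n}$ points of $Z_1$ that are $(n,\varepsilon)$-separated. Their mutual distances are thus at least $L^{-n}\varepsilon$. For $n>N$ and small $\varepsilon$, this is impossible in a bounded subset of $\mathbb R^N$.

## 5. Concluding remarks

For homeomorphisms of finite entropy on finite-dimensional compact metric spaces, topological entropy is the least restoration entropy of a Lipschitz model. For these systems, the additional data rate needed for robust estimation reflects the way errors are measured and can be removed by changing it.

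The result has definite limits. We obtain no modulus of continuity for the change of coordinates, so Corollary 1 gives no linear error bound in the original metric. The threshold $\delta_*$ depends on the system, and the disturbed states are assumed to remain in $K$. The set $K$ has empty interior, and we claim nothing about the entropy of $F$ near $K$.

Two questions remain. For which smooth systems can the coordinates be chosen bi-Hölder? Does the equality also hold for flows, with a Lipschitz vector field as the model?
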